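# Random Bases in Operator Models: Equivalence and Minimization in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of minimizing weighted automata and of testing their equivalence. Known algorithms take cubic time in the number of states, even over two symbols. We show that, over any field, both problems can be solved in the time of a polylogarithmic number of matrix products per symbol. Our algorithm is randomized and never returns a wrong answer. Within the same time it finds a basis of the Hankel matrix and a shortest string on which two automata differ. The main step is to prove that a few random linear combinations of strings, used as new symbols, bring the depth of any automaton down to a polylogarithm of its size.

## 1. Introduction

Weighted automata compute functions over strings by multiplying one matrix, or operator, for each symbol. They include Hidden Markov Models, probabilistic automata and unambiguous finite automata. Since many automata compute the same function, two algorithmic questions arise whenever they are used. *Equivalence* asks whether two given automata agree on every string. *Minimization* asks for an equivalent automaton with as few states as possible.

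Both questions reduce to finding the span of the state vectors that an automaton can reach (Schützenberger, 1961). With $n$ states and $m$ symbols, a breadth-first search finds this span in polynomial time (Tzeng, 1992), and a careful implementation takes $O(mn^3)$ operations (Cortes et al., 2007; Kiefer, 2020). A randomized test decides equivalence in $O(nt)$ operations when there are $t$ non-zero transitions (Kiefer et al., 2013). For dense operators this is again cubic.

In contrast, most problems in dense linear algebra can be solved in the time $O(n^\omega)$ of a matrix product, where one can take $\omega<2.372$ (Alman et al., 2025). Up to logarithmic factors, this holds for the reachable span of a single operator (Keller-Gehrig, 1985) and of commuting operators (Neiger & Schost, 2020). To the best of our knowledge, no bound of the form $O(n^{3-\epsilon})$ was known for two operators that do not commute. The search may have $n$ levels with very few new vectors in each, so there is no large product to speed up. Repeated squaring removes this difficulty for one symbol. With several symbols, however, each squaring also squares the size of the alphabet.

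Our starting point is an idea that Balle et al. (2012) used for learning. An operator model is determined by its behavior on a finite *basis* of prefixes and suffixes, and such a basis can be chosen at random. Their basis is made of sampled strings. The number of samples depends on the target, and it can be exponential, for instance when the target is supported on one long string and sampling is uniform. When the operators are given, we are free to use random *linear combinations* of strings instead. We build these combinations by repeated doubling and treat them as new symbols, which we call *shortcuts*.

Our first contribution is to prove that very few shortcuts are needed. After adding $O(\log^3 n)$ random shortcuts to any automaton, strings of $O(\log^3 n)$ symbols span all the reachable vectors (Theorem 4). The result has no dependence on conditioning and holds over any field.

Our second contribution is an algorithm that minimizes an automaton in $\tilde O(mn^\omega)$ expected operations (Theorem 6). It also returns a basis of ordinary strings and the first string on which the automaton is non-zero. The exponent cannot be lowered without a faster algorithm for the rank of a matrix. Notably, the algorithm never evaluates the automaton on the strings it returns. Evaluation on one given string of length $n$ is conjectured to need cubic time in the Boolean case (Bringmann et al., 2024); see Chistikov et al. (2026) for the weighted problem.

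Our third contribution is an equivalence test whose cost is $\tilde O(n^\omega)$ plus a term almost linear in the size of the input (Theorem 7). For rational weights this bound holds for bit operations.

Several ingredients of the proof have precedents. Kiefer et al. (2013) use random combinations of symbols, with a fresh combination at every position. Forbes & Shpilka (2013) alternate doubling and compression in their identity test for algebraic branching programs. They keep about $n^2$ combinations per level, which is enough to preserve the span of all products. Sorting monomials by weight to extract a basis appears in (Agrawal et al., 2015). Showing that such a basis involves few variables after a generic change of coordinates is the theme of rank concentration (Agrawal et al., 2013; Forbes et al., 2018). What is new here is an exchange argument showing that the *same* $O(\log^2 n)$ combinations can be used at all positions, with only $\log n$ exceptions (Lemma 5).

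## 2. Weighted Automata and Forward Spaces

### 2.1. Preliminaries and Notation

We fix a field $\mathbb F$ and an ordered alphabet $\Sigma$ of size $m$. The empty string is $\lambda$. We write $u\prec v$ if $u$ is shorter than $v$, or has the same length and comes first lexicographically. Logarithms are in base two.

A *weighted automaton* (WA) with $n$ states is given by $A=\langle\alpha_1^\top,\alpha_\infty,\{A_a\}_{a\in\Sigma}\rangle$, with $\alpha_1,\alpha_\infty\in\mathbb F^n$ and $A_a\in\mathbb F^{n\times n}$. It computes
$$f_A(u)=\alpha_1^\top A_u\alpha_\infty,\qquad\text{where } A_u=A_{u_1}\cdots A_{u_\ell}\text{ for } u=u_1\cdots u_\ell .$$
We leave aside the trivial cases $n\le1$ and $\alpha_1=0$. The *transpose* of $A$ is $\langle\alpha_\infty^\top,\alpha_1,\{A_a^\top\}\rangle$, and it computes $f_A$ on reversed strings.

The *Hankel matrix* of $f$ has entries $H_f(u,v)=f(uv)$, and its rank is denoted by $\mathrm{rank}(f)$. Since $f_A(uv)=(\alpha_1^\top A_u)(A_v\alpha_\infty)$, every WA for $f$ has at least $\mathrm{rank}(f)$ states. Following Balle et al. (2012), a pair $(\mathcal U,\mathcal V)$ of sets of strings is a *basis* for $f$ if the sub-block of $H_f$ on $\mathcal U\times\mathcal V$ has rank equal to $\mathrm{rank}(f)$.

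The *forward spaces* of $A$ are
$$R_\ell=\mathrm{span}\{\alpha_1^\top A_u : |u|\le \ell\},$$
with $R_\ell=0$ for $\ell<0$. Once two consecutive spaces $R_\ell$ and $R_{\ell+1}$ with $\ell\geq 0$ coincide, all later ones do. Hence their union $R$ equals $R_{n-1}$. We call $A$ *forward full* if $R=\mathbb F^n$, and *backward full* if its transpose is forward full.

Let $\mathcal U(A)$ be the set of strings $u$ such that $\alpha_1^\top A_u$ is not in the span of the vectors $\alpha_1^\top A_v$ with $v\prec u$. These strings index a linear basis of $R$. The set is prefix-closed, because $v\prec u$ implies $va\prec ua$.

### 2.2. The Cost of Linear Algebra

Unless stated otherwise we count field operations, including zero tests and random draws from a finite subset of the field. We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The notation $\tilde O$ hides polylogarithmic factors.

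The *row rank profile* of a matrix is the list of its rows that are not in the span of earlier rows. We use the following result (Ibarra et al., 1982; Jeannerod et al., 2013). The row rank profile and the reduced row echelon form of a $p\times s$ matrix can be computed in $O(ps\min(p,s)^{\omega-2})$ operations. So can a right inverse, when the rows are independent.

We also use the Schwartz–Zippel lemma (Schwartz, 1980; Zippel, 1979). If the variables of a non-zero polynomial of total degree $D$ are drawn independently and uniformly from a finite set $C$, then it vanishes with probability at most $D/|C|$.

### 2.3. From Forward Spaces to Minimal WA

The following lemma is classical (Schützenberger, 1961). It shows that the only expensive step in minimization is the computation of $R$.

**Lemma 1.** *Let the rows of $P\in\mathbb F^{\rho\times n}$ be a linear basis of $R$, and let $PQ=I$. Then $B=\langle\alpha_1^\top Q,P\alpha_\infty,\{PA_aQ\}\rangle$ computes $f_A$ and is forward full. If $A$ is backward full, then so is $B$.*

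*Proof.* Every $v\in R$ satisfies $vQP=v$, and $RA_a\subseteq R$. By induction on the strings, $\alpha_1^\top QB_u=\alpha_1^\top A_uQ$ and $B_vP\alpha_\infty=PA_v\alpha_\infty$. The first identity gives $f_B=f_A$ and shows that the forward space of $B$ is $RQ=\mathbb F^\rho$. The second gives the last claim, since $P$ has rank $\rho$. $\square$

Now apply the lemma to $A$, apply it again to the transpose of the result, and transpose back. We obtain a WA for $f_A$ that is both forward and backward full. The rank of its Hankel matrix equals its number of states, so it is minimal.

## 3. Minimizing WA via Shortcuts

A *shortcut* of degree $d\ge1$ is a new symbol $z$ together with a matrix $A_z\in\mathrm{span}\{A_u:u\in\Sigma^d\}$. Symbols of $\Sigma$ have degree one. Throughout this section we are given an alphabet $\Delta$ consisting of $\Sigma$ and some shortcuts. Their choice is the subject of Section 4.

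For $w\in\Delta^*$ we write $|w|$ for its number of symbols and $\deg w$ for the sum of their degrees. Define
$$R^{(s)}_\ell=\mathrm{span}\{\alpha_1^\top A_w : w\in\Delta^*,\ |w|\le s,\ \deg w\le \ell\}.$$
Clearly $R_\ell^{(s)}\subseteq R_\ell$. We say that $\Delta$ is *$h$-complete* if $R^{(h)}_\ell=R_\ell$ for all $\ell$. A *graded basis* is a linear basis of $R$ with an integer label on each vector, such that for all $\ell$ the vectors with label at most $\ell$ span $R_\ell$.

**Proposition 2.** *Given $A$, $\Delta$ and $h\ge1$, in $O(h|\Delta|n^\omega)$ operations one can decide whether $\Delta$ is $h$-complete and, if it is, compute a graded basis.*

*Proof.* We maintain a list of independent labelled vectors, starting from $\alpha_1^\top$ with label $0$. One round has three steps:

1. For each vector $v$ in the list, with label $\ell$, and each $z\in\Delta$, append $vA_z$ with label $\ell+\deg z$.
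2. Sort the list by increasing label.
3. Keep only its row rank profile.

A round costs $O(|\Delta|n^\omega)$ operations. For every $\ell$, step 3 preserves the span of the vectors with label at most $\ell$. Furthermore,
$$R^{(s+1)}_\ell=R^{(s)}_\ell+\sum_{z\in\Delta}R^{(s)}_{\ell-\deg z}A_z .$$
Thus, after $s$ rounds, the vectors with label at most $\ell$ are a linear basis of $R_\ell^{(s)}$.

Run $h+1$ rounds, and accept if the last one leaves the multiset of labels unchanged. This happens exactly when $R_\ell^{(h+1)}=R_\ell^{(h)}$ for all $\ell$. If $\Delta$ is $h$-complete, both spaces equal $R_\ell$ and we accept. Conversely, if we accept then $R_\ell^{(h)}A_a\subseteq R^{(h)}_{\ell+1}$ for all $\ell$ and all $a\in\Sigma$. Since $\alpha_1^\top\in R_0^{(h)}$, induction on $\ell$ gives $R_\ell\subseteq R_\ell^{(h)}$. $\square$

### 3.1. A Basis of Ordinary Strings

The vectors found above correspond to linear combinations of strings. Ordinary strings can be recovered by running the classical search in the quotients $R_\ell/R_{\ell-1}$, whose dimensions add up to at most $n$.

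**Proposition 3.** *Given a graded basis, in $O(mn^\omega)$ operations one can compute $\mathcal U(A)$, decide whether $f_A=0$, and otherwise find the $\prec$-least string $u$ with $f_A(u)\ne0$.*

*Proof.* Let $d_\ell$ be the number of vectors with label $\ell$. Their classes form a linear basis of $R_\ell/R_{\ell-1}$. Compute the operators $B_a$ of Lemma 1 for the graded basis. Let $B_a^{(\ell)}$ be the block of $B_a$ with rows labelled $\ell$ and columns labelled $\ell+1$. It represents the map $R_\ell/R_{\ell-1}\to R_{\ell+1}/R_\ell$ induced by $A_a$.

Suppose we know the strings $u\in\mathcal U(A)$ of length $\ell$, and the $d_\ell\times d_\ell$ matrix $X_\ell$ whose rows are the coordinates of the classes of their vectors $\alpha_1^\top A_u$. For $\ell=0$ the only string is $\lambda$. By prefix-closure, every string of length $\ell+1$ in $\mathcal U(A)$ is one of the candidates $ua$. The classes of the candidates are the rows of the matrices $X_\ell B_a^{(\ell)}$.

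A candidate is in $\mathcal U(A)$ exactly when its class is not spanned by the classes of the earlier members of $\mathcal U(A)$ of the same length. Hence the row rank profile of the candidates, listed in the order $\prec$, gives the next set of strings and $X_{\ell+1}$. The total cost is
$$\sum_\ell O\big(m(d_\ell+d_{\ell+1})^\omega\big)=O(mn^\omega).$$

We have $f_A=0$ if and only if $v\alpha_\infty=0$ for every vector $v$ in the graded basis. Otherwise, let $\ell$ be the least label of a vector with $v\alpha_\infty\ne0$. The least string with $f_A(u)\neq0$ has length $\ell$. It belongs to $\mathcal U(A)$, since $\alpha_\infty$ annihilates the vectors of all earlier strings. As $\alpha_\infty$ annihilates $R_{\ell-1}$, it defines a functional on $R_\ell/R_{\ell-1}$. Evaluating this functional on the rows of $X_\ell$ identifies the string. $\square$

## 4. Choosing the Shortcuts

It remains to find a small alphabet that is $h$-complete for a small $h$. We set
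$$k=\lfloor\log n\rfloor,\qquad q=(k+1)(k+2),\qquad h=(k+1)^3 .$$
Algorithm 1 produces a set $Z_j$ of $q$ shortcuts of degree $2^j$ for each $0\le j\le k$.

> **Algorithm 1** Random Shortcuts
>
> **Input:** operators $\{A_a\}_{a\in\Sigma}$ and a finite set $C\subseteq\mathbb F$
>
> **Output:** alphabet $\Delta=\Sigma\cup Z_0\cup\dots\cup Z_k$ and its operators
>
> Draw all the coefficients $c$ below independently and uniformly from $C$
>
> For each $z\in Z_0$, set $A_z\leftarrow\sum_{a\in\Sigma}c_{z,a}A_a$
>
> **for** $j=1$ **to** $k$ **do**
>
> &emsp;Compute $A_xA_y$ for all $x,y\in Z_{j-1}$
>
> &emsp;For each $z\in Z_j$, set $A_z\leftarrow\sum_{x,y\in Z_{j-1}}c_{z,x,y}A_xA_y$
>
> **end for**

The algorithm takes $O(qmn^2+kq^2n^\omega+kq^3n^2)$ operations.

**Theorem 4.** *Let $A$ be any WA with $n$ states, and suppose $|C|\ge4n^3$. Then the output of Algorithm 1 is $h$-complete with probability at least $1/2$.*

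Note that each level replaces $q^2$ products by only $q$ combinations, so in general their span shrinks. The next lemma says that this loss can be repaired by returning to the old symbols at a few positions.

To state it, let $\Gamma$ be a finite alphabet and $N\ge1$. A *layered model* of length $N$, width $r$ and output dimension $d$ over a field $\mathbb E$ is a map
$$G(w)=\gamma^\top M_{1,w_1}\cdots M_{N,w_N}\in\mathbb E^d,\qquad w\in\Gamma^N .$$
Here $\gamma\in\mathbb E^{r_0}$ and $M_{t,b}\in\mathbb E^{r_{t-1}\times r_t}$, with $1\le r_t\le r$ for all $t$ and $r_N=d$.

Given new symbols $Z=\{z_1,\dots,z_q\}$, take indeterminates $c_{i,b}$ for $1\le i\le q$ and $b\in\Gamma$, and let $\mathbb K=\mathbb E(c)$ be their field of rational functions. We extend $G$ to $(\Gamma\cup Z)^N$ by setting
$$M_{t,z_i}=\sum_{b\in\Gamma}c_{i,b}M_{t,b}.$$
The coefficients do not depend on the position $t$.

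**Lemma 5.** *Let $q$ be any integer with $q\ge\lceil\log N\rceil\lfloor\log r\rfloor+2(\lfloor\log d\rfloor+1)$. Then every vector $G(w)$ is a $\mathbb K$-linear combination of vectors $G(w')$, where $w'\in(\Gamma\cup Z)^N$ has at most $\lfloor\log d\rfloor$ symbols from $\Gamma$.*

Both results are proved in Appendix A.

## 5. Complexity Results

We can now state our main result.

**Theorem 6.** *There is a randomized algorithm that, given a WA $A$ with $n$ states and $m$ symbols over any field, computes:*

1. *a minimal WA for $f_A$;*
2. *a basis $(\mathcal U,\mathcal V)$ for $f_A$, with $\mathcal U$ prefix-closed, $\mathcal V$ suffix-closed and $|\mathcal U|=|\mathcal V|=\mathrm{rank}(f_A)$;*
3. *the $\prec$-least string on which $f_A$ is non-zero, if there is one.*

*The output is always correct. The expected number of operations is $O\big(n^\omega(m\log^3n+\log^6n)\big)$ if the field has at least $4n^3$ elements, and at most $O(\log^2 n)$ times larger otherwise.*

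*Proof.* Suppose first that the field is large enough. Run Algorithm 1 followed by Proposition 2, and repeat until the alphabet is $h$-complete. By Theorem 4, the expected number of trials is at most two. Since $|\Delta|=m+O(\log^3n)$ and $h=O(\log^3 n)$, we obtain a graded basis within the stated bound.

Proposition 3 then gives (3). Two applications of Lemma 1, each preceded by the computation of a graded basis, give a minimal WA $B$ as required in (1).

For (2), take $\mathcal U=\mathcal U(B)$, and let $\mathcal V$ consist of the reversals of the strings obtained in the same way from the transpose of $B$. Both sets are computed as above. The Hankel sub-block on $\mathcal U\times\mathcal V$ is the product of two invertible matrices of order $\mathrm{rank}(f_A)$, so $(\mathcal U,\mathcal V)$ is a basis.

If $|\mathbb F|<4n^3$, we work in an extension of degree $O(\log n)$. It can be constructed in expected polylogarithmic time, and each of its operations costs $O(\log^2n)$ operations in $\mathbb F$. Extending the field does not change linear dependence, so the strings in (2) and (3) are unaffected. In Lemma 1 we take $P$ in reduced row echelon form. This form is unique and $R$ is spanned by vectors over $\mathbb F$, so $P$ has entries in $\mathbb F$. Choosing $Q$ to select its pivot columns keeps the minimal WA over $\mathbb F$. $\square$

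The difference of two WA is computed by their direct sum, with the sign of one final vector reversed. Thus Theorem 6 decides equivalence and finds a shortest counterexample. If one-sided error is allowed, the dependence on the alphabet can be improved.

**Theorem 7.** *Consider two WA with $n$ states and $t$ non-zero transitions in total. Their equivalence can be tested in $\tilde O(n^\omega+m+t)$ expected operations. Equivalent automata are always accepted, and inequivalent ones are rejected with probability at least $1/2$. For rational weights and an input of $s\geq n$ bits, the same guarantee is achieved in $\tilde O(n^\omega+s)$ expected bit operations.*

*Proof.* Let $A$ compute the difference, and extend the field if necessary. Form only the operators of $Z_0$, with $|C|\ge 4n^3$, at a cost of $O(q(m+t+n^2))$. Let $A'$ be the WA over $Z_0$ with these operators and the initial and final vectors of $A$. Accept if $f_{A'}=0$. Since $|Z_0|=q$, Theorem 6 decides this in $\tilde O(n^\omega)$ expected operations.

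If $f_A=0$, then $f_{A'}=0$ by linearity. Otherwise $f_A(u)\ne0$ for some string $u$ of length $\ell<n$. The case $\ell=0$ is immediate. For $\ell\ge1$, the restriction of $f_A$ to $\Sigma^\ell$ is a layered model of width $n$ and output dimension one. By Lemma 5 there is a string $w\in Z_0^\ell$ for which $f_{A'}(w)$ is a non-zero polynomial in the coefficients. Its degree is $\ell$, so the Schwartz–Zippel lemma gives the claim.

For rational weights, let $D$ be the product of all denominators. With $u$ as above, $D^{\ell+2}f_A(u)$ is a non-zero integer of $O(ns)$ bits. Hence only $O(ns)$ primes divide this integer or $D$. A random prime below a suitable polynomial in $ns$ avoids all of them with probability at least $9/10$. Draw a prime from this range, drawing again if it divides a denominator. Then reduce the weights modulo the prime in $\tilde O(s)$ bit operations and run the test above. Two independent repetitions reject with probability more than $1/2$. $\square$

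In particular, the bit bound applies to Hidden Markov Models and probabilistic automata with rational probabilities. It also applies to unambiguous finite automata, whose transition matrices compute the indicator function of their language.

Finally, we observe that minimization is at least as hard as computing the rank of a matrix.

**Proposition 8.** *Computing the rank of an $n\times n$ matrix reduces, in $O(n^2)$ operations, to computing $\mathrm{rank}(f_A)$ for a WA with $3n$ states over two symbols.*

*Proof.* Let $M\ne0$ be indexed by $0\le i,j<n$. Define $f(a^ibba^j)=M(i,j)$, and let $f$ vanish on all other strings. Three groups of $n$ states compute $f$. The first counts $i$ upwards, the second stores $i$ between the two occurrences of $b$, and the third, entered with weight $M(i,j)$, counts $j$ downwards.

The matrix $H_f$ splits into three blocks with disjoint rows and columns, according to the number of occurrences of $b$ in the prefix. The block with one occurrence is $M$, padded with zeros. Let $i^*$ and $j^*$ index the last non-zero row and column of $M$. In the block with no occurrence, the non-zero rows are $a^0,\dots,a^{i^*}$. If $M(i^*,j)\neq0$, they form a triangular matrix with non-zero diagonal on the columns $a^{i^*-i}bba^j$, $0\le i\le i^*$. So this block has rank $i^*+1$. By symmetry the last block has rank $j^*+1$. Therefore $\mathrm{rank}(f)=\mathrm{rank}(M)+i^*+j^*+2$. $\square$

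## 6. Conclusion

We have used randomly chosen bases to remove the cubic bottleneck from the basic algorithms for weighted automata. Specifically, we have shown that: (1) polylogarithmically many random shortcuts reduce the depth of any WA to a polylogarithm; (2) a minimal WA, a basis of strings and a shortest counterexample can be found in $\tilde O(mn^\omega)$ expected operations; (3) equivalence can be tested in time $\tilde O(n^\omega)$ plus almost linear time in the input; and (4) a smaller exponent for minimization would give a smaller exponent for matrix rank. These results are asymptotic and concern exact arithmetic. We do not know whether the same bounds can be achieved deterministically.

## A. Technical Proofs

### A.1. Proof of Lemma 5

We need two combinatorial lemmas. Two distinct points of $\mathbb Z^q$ are *neighbors in direction $i$* if they differ only in coordinate $i$. The first lemma is a standard halving argument; a similar one is used by Arvind et al. (2017) to isolate monomials.

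**Lemma 9.** *Every non-empty set $Y\subset\mathbb Z^q$ of size at most $r$ can be ordered so that each point has later neighbors in at most $\lfloor\log r\rfloor$ directions.*

*Proof.* We claim that some point of $Y$ has neighbors in $Y$ in at most $\log|Y|$ directions. This is clear if $|Y|=1$. Otherwise, choose a coordinate $i$ that is not constant on $Y$. Among the values it takes, choose the least frequent, and let $Y'$ be the set of points with that value. Then $1\le|Y'|\le|Y|/2$. By induction, some point of $Y'$ has neighbors in $Y'$ in at most $\log|Y|-1$ directions. All its other neighbors are in direction $i$, which proves the claim. Put this point first, remove it, and repeat. $\square$

For a string $w\in(\Gamma\cup Z)^N$ and a *cut* $\tau\in\{1,\dots,N-1\}$, let $\pi_\tau(w)\in\mathbb Z^q$ count the occurrences of $z_1,\dots,z_q$ in $w_1\cdots w_\tau$.

**Lemma 10.** *Let $S\subseteq(\Gamma\cup Z)^N$ be a non-empty set of strings, each containing a symbol of $\Gamma$, and let $I\subseteq\{1,\dots,q\}$. Suppose that:*

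*(a) for each cut $\tau$, the set $\pi_\tau(S)$ has at most $r$ elements;*

*(b) for all $w\in S$, all $t$ with $w_t\in\Gamma$ and all $i\in I$, there is a position $t'$ with $w_{t'}=z_i$ such that exchanging the symbols at $t$ and $t'$ gives a string in $S$.*

*Then $|I|\le\lceil\log N\rceil\lfloor\log r\rfloor$.*

*Proof.* Take a full binary tree of depth $\lceil\log N\rceil$ whose leaves, from left to right, are $1,\dots,N$. Identify the cut $\tau$ with the lowest common ancestor of the leaves $\tau$ and $\tau+1$. This is a bijection between cuts and inner nodes. List the cuts so that each comes before its descendants.

Order every set $\pi_\tau(S)$ as in Lemma 9. Choose $w\in S$ whose sequence $(\pi_\tau(w))_\tau$ is lexicographically least with respect to these orders and this list. Fix a position $t$ with $w_t\in\Gamma$.

Let $i\in I$, and let $t'$ and $\tilde w\in S$ be the position and the string given by (b). For $\min(t,t')\le\tau<\max(t,t')$, the points $\pi_\tau(w)$ and $\pi_\tau(\tilde w)$ are neighbors in direction $i$. For all other cuts they are equal.

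Let $\tau^*$ be the lowest common ancestor of $t$ and $t'$. It lies in the range above, and every other cut in that range is one of its descendants. Hence $\tau^*$ is the first cut in the list at which the two sequences differ. By the choice of $w$, the point $\pi_{\tau^*}(\tilde w)$ comes later than $\pi_{\tau^*}(w)$.

We have shown that, for each $i\in I$, the leaf $t$ has an ancestor $\tau$ such that $\pi_\tau(w)$ has a later neighbor in direction $i$. There are at most $\lceil\log N\rceil$ such ancestors, and each accounts for at most $\lfloor\log r\rfloor$ directions. $\square$

We turn to Lemma 5. Write $p=\lceil\log N\rceil\lfloor\log r\rfloor$. The *type* of a string $w$ is the vector
$$\delta(w)=(|w|_\Gamma,|w|_{z_1},\dots,|w|_{z_q})\in\mathbb Z^{q+1},$$
whose coordinate $0$ counts the symbols from $\Gamma$ and whose coordinate $i$ counts the occurrences of $z_i$. We order $\mathbb Z^{q+1}$ lexicographically. This order is invariant under translation. Replacing an occurrence of $z_i$ by a symbol of $\Gamma$ adds $\theta_i=e_0-e_i$ to the type, where $e_0,\dots,e_q$ are the coordinate vectors. Note that $\theta_i>0$.

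For $\mu\in\mathbb Z^{q+1}$, let
$$W_{<\mu}=\mathrm{span}_{\mathbb K}\{G(w): w\in(\Gamma\cup Z)^N,\ \delta(w)<\mu\}.$$
Call $\mu$ *essential* if $G(w)\notin W_{<\mu}$ for some $w\in(\Gamma\cup Z)^N$ of type $\mu$. Choosing one such string for each essential type gives independent vectors in $\mathbb K^d$, so there are at most $d$ essential types. By induction on the type, every $G(w)$ is in the span of the vectors of strings of essential type. It therefore suffices to prove the last of the following three claims.

We write $w[t\leftarrow b]$ for the result of replacing the symbol at position $t$ by $b$. Let $\partial_{i,b}$ be the formal derivative with respect to $c_{i,b}$, applied to each coordinate of $\mathbb K^d$.

*Claim 1: For all $\nu$, $i$ and $b\in\Gamma$, we have $\partial_{i,b}W_{<\nu}\subseteq W_{<\nu+\theta_i}$.*

Among the factors of $G(w)$, only the matrices $M_{t,z_i}$ depend on $c_{i,b}$, and their derivatives are $M_{t,b}$. The product rule gives
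$$\partial_{i,b}G(w)=\sum_{t\,:\,w_t=z_i}G(w[t\leftarrow b]). \tag{1}$$
All the strings on the right have type $\delta(w)+\theta_i$. Now let $\delta(w)<\nu$ and $\kappa\in\mathbb K$. Then
$$\partial_{i,b}(\kappa G(w))=(\partial_{i,b}\kappa)\,G(w)+\kappa\,\partial_{i,b}G(w).$$
The first term lies in $W_{<\nu}\subseteq W_{<\nu+\theta_i}$. The second lies in $W_{<\nu+\theta_i}$ by (1). This proves the claim, in every characteristic.

*Claim 2: If $\mu$ is essential and $\mu_0\ge1$, then $\mu-\theta_i$ is essential for at least $q-p$ values of $i$.*

Let $I$ be the set of $i$ for which $\mu-\theta_i$ is not essential. Since $\mu$ is essential, there is a column vector $\beta\in\mathbb K^d$ that annihilates $W_{<\mu}$ and for which
$$S=\{w:\delta(w)=\mu,\ G(w)\beta\ne0\}$$
is non-empty. Every string of $S$ contains a symbol of $\Gamma$, because $\mu_0\ge1$. We check the two conditions of Lemma 10.

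For (a), fix a cut $\tau$. Let $\nu_1<\dots<\nu_s$ be the distinct types of the prefixes of length $\tau$ of strings in $S$. For each $1\le x\le s$, choose $u_xv_x\in S$ with $|u_x|=\tau$ and $\delta(u_x)=\nu_x$. Consider the Hankel sub-block
$$H(x,y)=G(u_xv_y)\beta .$$
Its diagonal entries are non-zero. If $x<y$, then $\delta(u_xv_y)=\mu+\nu_x-\nu_y<\mu$, so $H(x,y)=0$. Thus $H$ is triangular of rank $s$. On the other hand, $H$ factors through layer $\tau$ of the model, so its rank is at most $r$. Hence $|\pi_\tau(S)|\le s\le r$.

For (b), let $w\in S$, $w_t=b\in\Gamma$ and $i\in I$. The string $w'=w[t\leftarrow z_i]$ has type $\mu-\theta_i$. This type is not essential, so $G(w')\in W_{<\mu-\theta_i}$. Claim 1 gives $\partial_{i,b}G(w')\in W_{<\mu}$. Applying $\beta$ and using (1), we get
$$\sum_{t'\,:\,w'_{t'}=z_i}G(w'[t'\leftarrow b])\,\beta=0 .$$
The term with $t'=t$ is $G(w)\beta\ne0$. Therefore some term with $t'\ne t$ is also non-zero. For this position we have $w_{t'}=z_i$, and $w'[t'\leftarrow b]$ is $w$ with the symbols at $t$ and $t'$ exchanged. This string has type $\mu$, so it is in $S$.

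Lemma 10 now gives $|I|\le p$, as claimed.

*Claim 3: Every essential type $\mu$ satisfies $\mu_0\le\lfloor\log d\rfloor$.*

Let $j=\lfloor\log d\rfloor+1$, so that $q-p\ge2j$, and suppose that $\mu_0\ge j$. Subtracting $\theta_i$ lowers coordinate $0$ by one, so Claim 2 can be applied $j$ times in succession. It gives at least $(2j)^j$ sequences $(i_1,\dots,i_j)$ for which $\mu-\theta_{i_1}-\dots-\theta_{i_j}$ is essential. The resulting type determines the multiset of indices, so it arises from at most $j!\le j^j$ sequences. There are then at least $2^j>d$ essential types, which is a contradiction. $\square$

### A.2. Proof of Theorem 4

We first regard all the coefficients in Algorithm 1 as indeterminates. Let $\mathbb K_j$ be the field generated over $\mathbb F$ by the coefficients of $Z_0,\dots,Z_j$. Define
$$g_j=(j+1)k+1,\qquad E_0=k,\qquad E_{j+1}=E_j+g_j+2k .$$
Call a string over $\Sigma\cup Z_0\cup\dots\cup Z_j$ *$j$-reduced* if it has at most $E_j$ symbols outside $Z_j$, and its symbols from $Z_j$ form at most $g_j$ maximal runs.

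Fix $u\in\Sigma^*$ with $|u|<n$. We show by induction on $0\le j\le k$ that $\alpha_1^\top A_u$ is a $\mathbb K_j$-linear combination of vectors $\alpha_1^\top A_w$, where $w$ is $j$-reduced and $\deg w=|u|$. Every use of Lemma 5 will have $N\le n$ and $r=d=n$. Its hypothesis then holds, because
$$\lceil\log N\rceil k+2(k+1)\le(k+1)(k+2)=q .$$

For $j=0$, the case $u=\lambda$ is trivial. Otherwise, apply Lemma 5 with $\Gamma=\Sigma$, $Z=Z_0$, $N=|u|$, $\gamma=\alpha_1$ and $M_{t,a}=A_a$. The resulting strings have at most $k$ symbols from $\Sigma$, and hence at most $k+1$ runs of symbols from $Z_0$.

For the inductive step, let $j<k$ and let $w$ be $j$-reduced of degree $|u|$. In each run of symbols from $Z_j$, group consecutive symbols into pairs, leaving at most one unpaired. Let $N$ be the total number of pairs. Call all the other symbols of $w$ *frozen*. There are at most $E_j+g_j$ of them. If $N=0$, then $w$ is already $(j+1)$-reduced.

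Otherwise, we define a layered model over $\mathbb E=\mathbb K_j$ with alphabet $\Gamma=Z_j\times Z_j$. Let $F_0$ be the product of the frozen operators before the first pair. Let $F_t$ be the product of those after pair $t$, up to the next pair or the end of the string. Set
$$\gamma^\top=\alpha_1^\top F_0,\qquad M_{t,(x,y)}=A_xA_yF_t .$$
Then $\alpha_1^\top A_w$ is one of the values of this model. With $Z=Z_{j+1}$, the extension used in Lemma 5 is exactly $M_{t,z}=A_zF_t$, and $\mathbb K=\mathbb K_{j+1}$.

The lemma expresses $\alpha_1^\top A_w$ as a $\mathbb K_{j+1}$-linear combination of vectors $\alpha_1^\top A_{w'}$. Each $w'$ keeps the frozen symbols of $w$. At most $k$ pairs are replaced by pairs from $Z_j\times Z_j$, and every other pair is replaced by a symbol of $Z_{j+1}$. Such a string has the same degree as $w$. It has at most $E_j+g_j+2k$ symbols outside $Z_{j+1}$, and at most $g_j+k$ runs of symbols from $Z_{j+1}$. So it is $(j+1)$-reduced, which completes the induction.

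Since $n<2^{k+1}$, a string of degree less than $n$ contains at most one symbol of $Z_k$. If it is $k$-reduced, its number of symbols is therefore at most
$$E_k+1=\tfrac12k^3+\tfrac52k^2+2k+1\le h .$$

It remains to substitute values for the indeterminates. Fix $0\le\ell<n$ and let $\rho=\dim R_\ell$. By what we have proved, the matrix with rows $\alpha_1^\top A_w$, for $|w|\le h$ and $\deg w\le\ell$, has rank at least $\rho$ over $\mathbb K_k$. Choose a non-zero $\rho\times\rho$ minor $D_\ell$ of this matrix.

For $z\in Z_j$, the entries of $A_z$ are polynomials of total degree at most $2^{j+1}-1$, by induction on $j$. Hence the entries of the matrix above have total degree at most $2\ell$, and $D_\ell$ has total degree at most $2n^2$. The product $D_0\cdots D_{n-1}$ is thus a non-zero polynomial of total degree at most $2n^3$. By the Schwartz–Zippel lemma, it is non-zero at the coefficients drawn by Algorithm 1 with probability at least $1/2$.

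In that event $\dim R^{(h)}_\ell\ge\dim R_\ell$, and so $R_\ell^{(h)}=R_\ell$, for every $\ell<n$. For larger $\ell$ we have $R=R^{(h)}_{n-1}\subseteq R_\ell^{(h)}\subseteq R_\ell=R$. Therefore $\Delta$ is $h$-complete. $\square$
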